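# LIMITS TO THE ACCURACY OF THE SINE KERNEL IN UNITARY ENSEMBLES WITH CONFINED LEVELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider unitary ensembles of large $n\times n$ matrices whose levels are asymptotically confined to $[-1,1]$. The potential may be non-smooth and may depend on $n$. We bound from below the remainder in the sine-kernel formula, for any rapidly increasing, equidistributed phase. On a fixed window $J\subset(-1,1)$ the largest remainder is asymptotically at least $\frac{2}{\pi|J|}e^{-\pi^2/(2D)}$, where $D=\int_J dx/(1-x^2)$. Hence the relative error $O(1/n)$ known for analytic potentials cannot become $o(1/n)$ uniformly on an interval. Examples with $n$-dependent potentials show that the exponent is exact as $D\to0$. If the sine-kernel limit holds at almost every point of $(-1,1)$, we prove that the global correlator of Brézin and Zee follows, and that the bound rises to $\max_J[2\pi(1-x^2)]^{-1}$. The Gaussian ensemble attains this value.

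---

Random matrices are useful models of complex spectra because their level correlations hardly depend on the matrix distribution [1]. In a unitary ensemble the levels have the joint density

$$P(\{x\})\propto\prod_{i<j}(x_i-x_j)^2\prod_i w(x_i),\qquad w=e^{-2V}.\tag{1}$$

Let $P_k$ be the orthonormal polynomials of $w$, and let $\psi_k=P_k\sqrt w$. All correlations are determined by the kernel $K_n(x,y)=\sum_{k<n}\psi_k(x)\psi_k(y)$. The density of levels is $K_n(x,x)$, and the connected two-level correlator is $-K_n^2(x,y)$ for $x\ne y$.

Two universal laws describe this kernel when energies are measured in units of the band edge. Locally, $K_n$ is close to

$$S_n(x,y)=\frac{\sin\left(\Phi_n(x)-\Phi_n(y)\right)}{\pi(x-y)},\tag{2}$$

where $\Phi_n/\pi$ counts the levels. Globally, smoothing over the oscillations gives [2]

$$(x-y)^2\,\overline{K_n^2(x,y)}\simeq\frac1{2\pi^2}\,\frac{1-xy}{\sqrt{1-x^2}\sqrt{1-y^2}}.\tag{3}$$

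Freilikher, Kanzieper and Yurkevich [3] derived both laws from a single asymptotic expression for the kernel, for strongly confining potentials of Freud and Erdős type. To reach Eq. (2) they discard certain terms (compare their Eqs. (13) and (15)). Apart from a shift of the phase, these terms oscillate with amplitude $[2\pi(1-x^2)]^{-1}$. Since the density is of order $n$, this is a relative error of order $1/n$.

Could a better potential, or a better phase, remove this error? Without confinement it can. For the Lorentzian ensemble $w=(1+x^2)^{-n}$, which is the circular ensemble in other coordinates [4], one has $K_n=S_n$ exactly, with $\Phi_n=n\arctan x$.

The local law has since been proved for smooth and analytic potentials [5,6], for exponential weights [7], and under minimal local conditions on a fixed measure [8]. For analytic potentials the relative error is $O(1/n)$ [6,9], and for the classical ensembles the oscillating correction to the density is known explicitly [10]. These results concern potentials for which asymptotics can be computed. They do not exclude a potential tuned, on the scale of the level spacing, to cancel the correction. We know of no earlier lower bound that holds for all confining potentials.

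The global law has been derived from regularity of $V$ [11] and from convergence of the recurrence coefficients [12]. For a fixed weight positive almost everywhere on $[-1,1]$, this convergence is Rakhmanov's theorem [13]. The closest passage from local to larger scales is that of Breuer and Duits [14], who deduced mesoscopic laws of large numbers from the sine kernel.

This Letter shows that confinement alone forbids the removal of the error on any fixed interval. If the local law holds almost everywhere in the band, it implies the global law, and the terms discarded in [3] are then as small as a remainder can be, constant included. The proofs pass to a limiting Green's matrix that is purely imaginary, or reflectionless, wherever the local law holds. We borrow this strategy from Remling's proof of Rakhmanov's theorem [13]. Here the reflectionless property is obtained from the level statistics, with no assumption on the regularity of the weight. Standard facts on Herglotz functions and Jacobi matrices are taken from [15].

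Let us fix the class of ensembles. For each $n$, let $w=w_n\ge0$ be any Borel function with positive integral and finite moments. We call the sequence *confined* if

$$\int_{|x|>1+\delta}K_n(x,x)\,dx\to0\quad\text{for every }\delta>0.\tag{4}$$

We call it *locally universal* if, for almost every $x\in(-1,1)$, there are numbers $\rho_n\to\infty$ such that

$$\frac1{\rho_n}K_n\Big(x+\frac s{\rho_n},x+\frac t{\rho_n}\Big)\to\frac{\sin\pi(s-t)}{\pi(s-t)}\tag{5}$$

for almost all $(s,t)\in[0,1]^2$. No rate or uniformity is required. After rescaling by the Mhaskar–Rakhmanov–Saff number, the standard Freud and Erdős potentials, such as $|x|^\alpha$ and $\exp|x|^\alpha$ with $\alpha>1$, have both properties [7].

A *window* is a compact interval $J\subset(-1,1)$ of positive length, independent of $n$. Real phases $\Phi_n\in C^1(J)$ are *admissible* if $\min_J\Phi_n'\to\infty$ and $\int_Ie^{2i\Phi_n}dx\to0$ for every interval $I\subset J$. This holds, for instance, if $\Phi_n'/n$ converges uniformly to a positive function. Points $x,y\in J$ are *neighbours* if $|\Phi_n(x)-\Phi_n(y)|\le\pi$, that is, if they are at most one level spacing apart. The remainder is

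$$\Delta_n=\sup\big\{\,\big||K_n(x,y)|-S_n(x,y)\big|:\ x,y\text{ neighbours}\,\big\}.\tag{6}$$

It involves only the observable quantity $|K_n|$. Since $S_n\ge0$ for neighbours, a lower bound on $\Delta_n$ is also a lower bound on $\sup|K_n-S_n|$.

Our main tool is an exact identity. Let $b$ be the ratio of the leading coefficients of $P_{n-1}$ and $P_n$. Put $u_n=\sqrt{\pi b}\,(\psi_n,\psi_{n-1})^T$ and $u\wedge v=u_1v_2-u_2v_1$. The Christoffel–Darboux formula reads

$$K_n(x,y)=\frac{u_n(x)\wedge u_n(y)}{\pi(x-y)}.\tag{7}$$

For $\operatorname{Im}z>0$ define the Green's matrix

$$G_n(z)=\frac2\pi\int\frac{u_nu_n^T}{x-z}\,dx-\begin{pmatrix}0&1\\1&0\end{pmatrix}.\tag{8}$$

Let $q_k(z)=\int P_kw\,dx/(x-z)$. Orthogonality gives $\int P_jP_kw\,dx/(x-z)=P_j(z)q_k(z)$ for $j\le k$, and also $b(P_{n-1}q_n-P_nq_{n-1})=1$. The entries of $G_n$ therefore satisfy

$$\begin{aligned}G_{11}&=2bP_nq_n,& G_{22}&=2bP_{n-1}q_{n-1},\\ G_{12}+1&=2bP_{n-1}q_n,& G_{12}-1&=2bP_nq_{n-1}.\end{aligned}\tag{9}$$

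Hence $\det G_n=-1$. For $g\in SL_2(\mathbb R)$, the substitution $u_n\to gu_n$, $G_n\to gG_ng^T$ preserves this identity and Eq. (7).

Suppose $R$ and $Y$ are real symmetric matrices with $Y>0$ and $\det(R+iY)=-1$. Then $Z=Y^{-1/2}RY^{-1/2}$ satisfies $\det Z-1+i\operatorname{tr}Z=-1/\det Y$. So $Z$ is traceless, and

$$\big(1+\|Y^{-1/2}RY^{-1/2}\|^2\big)\det Y=1,\tag{10}$$

where $\|\cdot\|$ is the operator norm. In particular $\det Y\le1$, with equality only if $R=0$.

Below, measures converge vaguely, that is, against continuous functions of compact support.

**Lemma 1.** *Let $g_n\in SL_2(\mathbb R)$ and $\tilde u_n=g_nu_n$, and suppose $\int_{-1}^1\tilde u_n\tilde u_n^Tdx\ge c\mathbb 1$ with $c>0$. Along a subsequence, $g_nG_ng_n^T$ converges to a matrix Herglotz function $G$ with $\det G=-1$, and $2\tilde u_n\tilde u_n^Tdx$ converges to a matrix measure $\mathsf M$. Moreover,*

$$(x-y)^2K_n^2(x,y)\,dx\,dy\to\frac1{4\pi^2}\operatorname{tr}\big[d\mathsf M(x)\operatorname{adj}d\mathsf M(y)\big].\tag{11}$$

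*Let $M$ be the density of the absolutely continuous part of $\mathsf M$. Then $G(x+i0)=iM(x)$ at almost every $x$ with $\det M(x)\ge1$. If the sequence is confined, then*

$$G(z)=C+\frac1\pi\int_{[-1,1]}\frac{d\mathsf M(x)}{x-z}\tag{12}$$

*with a constant real matrix $C$.*

*Proof.* The imaginary part of $g_nG_n(i)g_n^T$ is at least $(c/\pi)\mathbb 1$. By Eq. (10), both its imaginary and its real part are then bounded. Compactness of Herglotz functions gives the subsequence. Equation (11) follows from $(u\wedge v)^2=\operatorname{tr}[uu^T\operatorname{adj}(vv^T)]$.

Almost everywhere, $G(x+i0)$ exists, has determinant $-1$, and has imaginary part $M(x)$. Where $\det M\ge1$, Eq. (10) forces its real part to vanish.

Finally, the reproducing property gives

$$K_n(y,y)\ge\int_{-1}^1K_n^2(x,y)\,dx\ge c'\,\frac{|\tilde u_n(y)|^2}{1+y^2}.$$

Under condition (4), the measures $\tilde u_n\tilde u_n^Tdy/(1+y^2)$ thus leave no limiting mass outside $[-1,1]$, including at infinity. The Herglotz representation of $G$ reduces to Eq. (12). ∎

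We can now derive the global law from the local one.

**Theorem 1.** *For every confined, locally universal sequence, the measures $(x-y)^2K_n^2(x,y)\,dx\,dy$ converge to the measure on $(-1,1)^2$ whose density is the right side of Eq. (3).*

*Proof.* For an interval $I$ put $d_n(I)=\big[\det\big(2\int_Iu_nu_n^Tdx\big)\big]^{1/2}$. Expanding the determinant gives

$$d_n(I)^2=2\pi^2\iint_{I\times I}(x-y)^2K_n^2(x,y)\,dx\,dy.$$

If Eq. (5) holds at $x$, Fatou's lemma yields $\liminf\rho_nd_n([x,x+1/\rho_n])\ge1$.

Fix $\varepsilon\in(0,1)$. Let $E_n$ be the open set of those $x$ for which $d_n([x,x+l])>(1-\varepsilon)l$ for some $l\in(0,\varepsilon)$. Almost every point of $(-1,1)$ lies in $E_n$ for all large $n$, so $|(-1,1)\setminus E_n|\to0$.

Let $[a,a']\subset[-1,1]$, and let $E\subset E_n\cap[a,a']$ be compact. On $E$ the lengths $l$ can be chosen bounded below. Take the interval attached to $\min E$, then the one attached to the first point of $E$ at or after its right end, and so on. Finitely many non-overlapping intervals cover $E$ in this way.

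By Minkowski's determinant inequality, $d_n$ is superadditive. Hence $d_n([a,a'+\varepsilon])\ge(1-\varepsilon)|E|$. Exhausting $E_n\cap[a,a']$ by compact sets, and using that $\varepsilon$ is arbitrary, we obtain

$$\liminf d_n(I)\ge|I|\quad\text{for every interval }I\subset[-1,1].\tag{13}$$

Choose $g_n$ so that $\int_{-1}^1\tilde u_n\tilde u_n^Tdx$ is a multiple of $\mathbb 1$. By Eq. (13), Lemma 1 applies to every subsequence. The limit satisfies $\det\mathsf M(I)\ge|I|^2$ whenever the ends of $I$ are not atoms. Lebesgue differentiation gives $\det M\ge1$ almost everywhere on $(-1,1)$, so $G(x+i0)$ is purely imaginary there.

Let $\Gamma$ be the open arc that runs from $1$ through $\infty$ to $-1$. For a real vector $v\ne0$, consider the Herglotz function $h=v^TGv$. Its argument is $\pi/2$ almost everywhere on $(-1,1)$. By Eq. (12) it is real and increasing along $\Gamma$, so it changes sign there at most once.

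The same boundary argument belongs to one of the Herglotz functions $-(p+qz)/\sqrt{z^2-1}$ with $|q|\le p$, $p>0$. Since $\arg h$ is a bounded harmonic function, its boundary values determine $h$ up to a positive factor. Thus $h$ has this form. By polarization there are real symmetric matrices $N_0,N_1$ such that

$$G(z)=-\frac{N_0+N_1z}{\sqrt{z^2-1}},\qquad d\mathsf M=\frac{N_0+N_1x}{\sqrt{1-x^2}}\,dx.$$

The identity $\det G=-1$ means that $\det N_0=1$, $\det N_1=-1$ and $\operatorname{tr}(N_0\operatorname{adj}N_1)=0$. Therefore

$$\operatorname{tr}\big[(N_0+N_1x)\operatorname{adj}(N_0+N_1y)\big]=2(1-xy).$$

Equation (11) now gives the same limit (3) for every subsequence. ∎

We turn to the remainder. Put $e(\phi)=(\sin\phi,\cos\phi)^T$, so that $e(\phi)\wedge e(\phi')=\sin(\phi-\phi')$. The formula $K_n=S_n$ would be exact if $u_n=Ae(\Phi_n)$ with a constant matrix $A\in SL_2(\mathbb R)$. The next lemma says that the remainder limits the speed at which $A$ can drift.

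**Lemma 2.** *Let the phases be admissible on $J$, and let $\Delta_n\to\Delta<\infty$. Along a subsequence there are $g_n\in SL_2(\mathbb R)$ and a Lipschitz map $A:J\to SL_2(\mathbb R)$, equal to $\mathbb 1$ at the midpoint of $J$, such that $g_nu_n-Ae(\Phi_n)\to0$ uniformly on $J$ and*

$$\|A(x)^{-1}A(y)\|\le e^{\pi\Delta|x-y|}.\tag{14}$$

*Proof.* We take $n$ large and omit it from the notation where convenient. First we restore the sign of $K$. Fix $x$, and let $y\ge x$ run over its neighbours. While $\Phi(y)-\Phi(x)\le\pi/2$, we have $S\ge2\pi^{-2}\min\Phi'>\Delta_n$. After that $S$ decreases.

So the set where $S>\Delta_n$ is an interval starting at $x$, and $K\ne0$ on it. Since $K(x,\cdot)$ is a nonnegative multiple of a polynomial that is positive at $x$, we have $K>0$ on this interval. Outside it, $|K-S|\le|K|+S\le3\Delta_n$. For all neighbours, therefore,

$$u(x)\wedge u(y)=e(\Phi(x))\wedge e(\Phi(y))+O(|x-y|),\tag{15}$$

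with a constant independent of $n$.

Let $x_k\in J$ be the points where $\Phi=k\pi/2$, and put $e_k=e(k\pi/2)$. Define the matrix $B_k$ by $B_ke_k=u(x_k)$ and $B_ke_{k+1}=u(x_{k+1})$. Let $h_k$ be the length of

$$I_k=\{x\in J:(k-1)\pi/2\le\Phi(x)\le(k+2)\pi/2\}.$$

These intervals cover $J$ with bounded overlap, and $\max h_k\to0$. Each point of $I_k$ is a neighbour of both $x_k$ and $x_{k+1}$. Equation (15) gives $\det B_k=1+O(h_k)$. Taking wedge products with $e_k$ and $e_{k+1}$, it also gives

$$B_k^{-1}u(x)=e(\Phi(x))+O(h_k),\qquad x\in I_k.$$

With $x=x_{k+1}$ and $x=x_{k+2}$, this shows that $B_k^{-1}B_{k+1}=\mathbb 1+O(h_k)$.

Let $[x_l,x_{l+1})$ contain the midpoint of $J$, and set $g_n=(\det B_l)^{1/2}B_l^{-1}$. Let $A_n$ equal $g_nB_k$ on $[x_k,x_{k+1})$, and extend it as a constant to each end of $J$. These step functions are uniformly bounded and satisfy $\|A_n(x)-A_n(y)\|\le C|x-y|+o(1)$. By the Arzelà–Ascoli argument, a subsequence converges uniformly to a Lipschitz map $A$. It has all the stated properties except possibly Eq. (14).

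To obtain the exact constant we use the first zero of the sine kernel. Fix an angle $\phi$, write $e=e(\phi)$, and take $x<y$ in $J$ with $y-x$ small. Let $t_0<\dots<t_m$ be the points of $[x,y]$ where $\Phi\equiv\phi\pmod\pi$. With suitable signs,

$$W_j=\pm A(x)^{-1}g_nu(t_j)=A(x)^{-1}A(t_j)e+o(1)=e+O(y-x)+o(1).$$

Since $S(t_j,t_{j+1})=0$, we have $|W_j\wedge W_{j+1}|\le\pi\Delta_n(t_{j+1}-t_j)$. Now sum over $j$ the identity

$$\frac{e\wedge W_{j+1}}{e\cdot W_{j+1}}-\frac{e\wedge W_j}{e\cdot W_j}=\frac{W_j\wedge W_{j+1}}{(e\cdot W_j)(e\cdot W_{j+1})}$$

and let $n\to\infty$. The result is

$$|e\wedge A(x)^{-1}A(y)e|\le\pi\Delta(y-x)\big(1+O(y-x)\big).$$

Wherever $A$ is differentiable, $X=A^{-1}A'$ thus satisfies $|e\wedge Xe|\le\pi\Delta$ for every unit vector $e$. This is the quadratic form of the matrix $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)X$, which is symmetric because $\operatorname{tr}X=0$. Hence $\|X\|\le\pi\Delta$, and Gronwall's inequality gives Eq. (14). ∎

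Admissibility implies that $2e(\Phi_n)e(\Phi_n)^T\to\mathbb 1$ weakly. So Lemma 1 applies to the matrices $g_n$ of Lemma 2, and in the interior of $J$

$$d\mathsf M=AA^Tdx,\qquad G(x+i0)=iAA^T\ \text{ almost everywhere}.\tag{16}$$

We shall also use that $\frac12\operatorname{tr}BB^T=\cosh(2\ln\|B\|)$ for $B\in SL_2(\mathbb R)$.

**Theorem 2.** *For every confined, locally universal sequence, every window $J$ and all admissible phases,*

$$\liminf_{n\to\infty}\Delta_n\ge\max_{x\in J}\frac1{2\pi(1-x^2)}.\tag{17}$$

*Proof.* Assume the lower limit $\Delta$ is finite, and pass to a subsequence that attains it. Compare Eqs. (11) and (16) with Theorem 1. With $B=A(x)^{-1}A(y)$ we find, by continuity for all $x,y\in J$,

$$\tfrac12\operatorname{tr}BB^T=\frac{1-xy}{\sqrt{1-x^2}\sqrt{1-y^2}}=\cosh(\operatorname{artanh}x-\operatorname{artanh}y).$$

Equation (14) now gives $|\operatorname{artanh}x-\operatorname{artanh}y|\le2\pi\Delta|x-y|$. Let $y\to x$. ∎

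Next we drop local universality, so that outside the window the spectrum may have gaps, isolated levels or any other structure. Put $D=\int_Jdx/(1-x^2)$.

**Theorem 3.** *For every confined sequence, every window $J$ and all admissible phases,*

$$\liminf_{n\to\infty}\Delta_n\ge\frac2{\pi|J|}\operatorname{artanh}e^{-\pi^2/(2D)}.\tag{18}$$

*If confinement is not assumed and $\Delta_n\to0$ for admissible phases on some window, then the mean number of levels in every fixed open interval of the real axis tends to infinity.*

*Proof.* Again pass to a subsequence that attains a finite lower limit $\Delta$. Put $h=\frac12\operatorname{tr}G$ and $F=(h-i)/(h+i)$, so that $|F|<1$ in the upper half-plane. By Eq. (16), $h=i\cosh(2\ln\|A\|)$ almost everywhere on $J$. Since $A=\mathbb 1$ at the midpoint, Eq. (14) gives

$$|F|=\tanh^2\ln\|A\|\le\tanh^2(\pi\Delta|J|/2)=:e^{-\lambda}\quad\text{on }J.$$

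By Eq. (12), $h$ is analytic and real on $\Gamma$. Hence $F\not\equiv0$, and so $\lambda<\infty$. The Poisson–Jensen inequality yields

$$-\ln|F(x+i\eta)|\ge\frac\lambda\pi\int_J\frac{\eta\,dt}{(x-t)^2+\eta^2}.$$

For $|x|>1$, divide by $\eta$ and let $\eta\to0$:

$$\frac{2h'(x)}{1+h^2(x)}\ge\frac\lambda\pi\int_J\frac{dt}{(x-t)^2}.$$

Now integrate over $|x|>1$. The left side gives at most $2\pi$, because $h$ is finite and increasing along the whole arc $\Gamma$. The right side gives $2\lambda D/\pi$. Thus $\lambda\le\pi^2/D$, which is Eq. (18).

For the second assertion, $\Delta=0$ forces $A\equiv\mathbb 1$. Then $G=i\mathbb 1$ on $J$, and by boundary uniqueness everywhere. So $d\mathsf M=\mathbb 1\,dx$ on the whole axis, for every subsequential limit. For disjoint compact intervals $I_1,I_2\subset I$, Eq. (11) gives

$$\int_IK_n(x,x)\,dx\ge\iint_{I_1\times I_2}K_n^2\,dx\,dy\to\iint_{I_1\times I_2}\frac{dx\,dy}{2\pi^2(x-y)^2}.$$

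The last integral grows without bound as $I_1$ and $I_2$ approach each other. ∎

**Corollary.** *Let the sequence be confined, and let $cn\le\rho_n(x)\le Cn$ on a window $J$, with $c>0$. Then Eq. (5) cannot hold with error $o(1/n)$ uniformly for $x\in J$ and $s,t\in[0,2]$.*

*Proof.* Suppose it does, and define $\Phi_n'(x)=\pi n^2\int_x^{x+n^{-2}}K_n(t,t)\,dt$. The case $s=t$ shows that $\Phi_n'(y)=\pi\rho_n(x)+o(1)$ for $0\le y-x\le3/(2\rho_n(x))$. The phases are therefore asymptotically linear over each spacing, and hence admissible. For neighbours $x\le y$, both $K_n$ and $S_n$ lie within $o(1)$ of $\sin[\pi\rho_n(x)(x-y)]/[\pi(x-y)]$. Thus $\Delta_n\to0$, contrary to Eq. (18). ∎

It remains to see how close the bounds are to the truth.

**Theorem 4.** *(a) For the Gaussian potential $V_n=nx^2$ and every window, there are admissible phases for which $\Delta_n$ tends to the right side of Eq. (17).*

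*(b) There is an absolute constant $C$ with the following property. For every window with $D\le1$ there are a confined sequence of $n$-dependent real-analytic potentials, each of quadratic growth, and admissible phases, such that*

$$\limsup_{n\to\infty}\Delta_n\le\frac{C}{D^2|J|}\,e^{-\pi^2/(2D)}.\tag{19}$$

Both parts rest on a converse to Lemma 2.

**Lemma 3.** *Let $u_n\in C^1(J)$ and $\min_JK_n(x,x)\to\infty$. Let $M_n$ be positive definite matrices of determinant $1$ that converge to $M$ in $C^1(J)$. Suppose $\gamma_n=(u_n^TM_n^{-1}u_n)^{1/2}$ satisfies $\max_J|\gamma_n-1|\cdot\max_JK_n(x,x)\to0$. Then $u_n=\gamma_nA_ne(\Phi_n)$, where $A_n$ depends only on $M_n$, $A_nA_n^T=M_n$, and $\Phi_n'=\pi K_n(x,x)+O(1)$. For these phases*

$$\limsup\Delta_n\le\frac1{2\pi}\max_J\sqrt{-\det M'}.\tag{20}$$

*Proof.* Solve $A_n'=\frac12M_n'M_n^{-1}A_n$ with $A_n=M_n^{1/2}$ at the midpoint. Then $A_nA_n^T=M_n$, because both sides solve the same linear equation, and $\det A_n=1$. The matrix

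$$A_n^{-1}A_n'=\tfrac12A_n^{-1}M_n'(A_n^T)^{-1}$$

is symmetric and traceless, so its norm is $\frac12\sqrt{-\det M_n'}$. Let $k_n$ be the maximum of this norm on $J$.

The vector $A_n^{-1}u_n/\gamma_n$ has length one and defines $\Phi_n$. By Eq. (7),

$$\left|\frac{K_n(x,y)}{\gamma_n(x)\gamma_n(y)}-S_n(x,y)\right|\le\frac{\|A_n(x)^{-1}A_n(y)-\mathbb 1\|}{\pi|x-y|}\le\frac{e^{k_n|x-y|}-1}{\pi|x-y|}.$$

Since $|K_n(x,y)|\le\max_JK_n(t,t)$, removing the factors $\gamma_n$ costs $o(1)$. The diagonal case gives the formula for $\Phi_n'$. Consequently neighbours satisfy $|x-y|\to0$ uniformly, and Eq. (20) follows. ∎

*Proof of Theorem 4(a).* Here $b=\frac12$. By the ladder relations for Hermite functions, the components of $u_n$ obey

$$u_1'=2n(u_2-xu_1),\qquad u_2'=2n(xu_2-u_1).$$

Put $f=1-x^2$ and consider the quadratic form

$$Q=\frac{u_1^2-2xu_1u_2+u_2^2}{f^{1/2}}+\frac{u_1^2-u_2^2}{4nf^{3/2}}.$$

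On compact subsets of $(-1,1)$ it is positive definite for large $n$, with determinant $1+O(n^{-2})$. Differentiation gives

$$Q'=\frac{(f^{-3/2})'}{4n}(u_1^2-u_2^2)=-\frac{(f^{-3/2})'}{8n^2}(u_1u_2)'.\tag{21}$$

At the origin, Stirling's formula gives $(u_1^2,u_2^2)=(1-\frac1{4n},0)$ for even $n$ and $(0,1+\frac1{4n})$ for odd $n$, up to $O(n^{-2})$. In both cases $Q(0)=1+O(n^{-2})$. The first expression in Eq. (21) and Gronwall's inequality show that $u_n$ is locally bounded. The second, integrated by parts, then gives $Q=1+O(n^{-2})$ on $J$. In particular,

$$\pi K_n(x,x)=2n(u_1^2-2xu_1u_2+u_2^2)=2n\sqrt f+O(1).$$

Apply Lemma 3 with $M_n^{-1}$ equal to the matrix of $Q$ scaled to determinant one. The phases are admissible, since $\Phi_n'/n\to2\sqrt f$ uniformly. The limit is $M=f^{-1/2}\left(\begin{smallmatrix}1&x\\x&1\end{smallmatrix}\right)$, for which $\sqrt{-\det M'}=1/f$. Equations (20) and (17) together prove the claim. ∎

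*Proof of Theorem 4(b).* We prescribe the limiting Green's matrix through an exponential representation, in the manner of the $\xi$-function of inverse spectral theory [16]. We then realize it by ensembles.

Enlarge $J$ to an open interval $J'=(\alpha,\beta)$ by adding at each end a piece of $dx/(1-x^2)$-measure $D^2$. The measure of $J'$ is $D'=D+2D^2\le3$. The function

$$\zeta(z)=\tfrac12\ln\frac{z-\alpha}{\beta-z}-c_0$$

maps the upper half-plane onto the strip $0<\operatorname{Im}\zeta<\pi/2$. It takes $J'$ onto the lower edge, and $\Gamma$ onto a segment of length $D'$ of the upper edge. Choose the real constant $c_0$ so that this segment is $|\operatorname{Re}\zeta|<D'/2$, and put $\kappa=\pi/D'$.

Define $\xi=\frac12$ on $J'$, and $\xi=\frac12[1-\operatorname{sign}\cos(\kappa\operatorname{Re}\zeta)]$ on the rest of the real axis. Then $\xi=0$ on $\Gamma$. Let

$$\Lambda(z)=\int_{-1}^1\frac{\xi(x)\,dx}{x-z}.$$

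Its imaginary part is the bounded harmonic function with boundary values $\pi\xi$. Solving this Dirichlet problem in the strip by Fourier series, we find, up to a real constant,

$$\Lambda=\frac{i\pi}2-2\sum_{j\ge0}\frac{(-1)^j\sin[(2j+1)\kappa\zeta]}{(2j+1)\sinh[(2j+1)\kappa\pi/2]}.$$

On $J'$, therefore, $\Lambda=\ell+i\pi/2$ with $\ell$ real-analytic, and $|\ell'|\le C\kappa e^{-\kappa\pi/2}\zeta'$.

The function $1-x^2$ varies on $J'$ by a factor of at most $e^6$. Each added piece thus has length at least $e^{-6}D|J|$, and so $\zeta'\le e^6/(D|J|)$ on $J$. Since $1/D'\ge1/D-2$, we conclude that

$$\max_J|\ell'|\le\frac C{D^2|J|}\,e^{-\pi^2/(2D)}.\tag{22}$$

Now put $s=\tanh(\Lambda/2)$. This is a Herglotz function, analytic off $[-1,1]$, real on $\Gamma$ and zero at infinity. Hence $s=b\int d\sigma(x)/(x-z)$ for some $b>0$ and some probability measure $\sigma$ on $[-1,1]$. On $J'$ we have $s=(\sinh\ell+i)/\cosh\ell$, so $\sigma$ has infinite support.

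Place the Jacobi matrix of $\sigma$ on the sites $0,1,2,\dots$ and its mirror image on the sites $-1,-2,\dots$. Couple the sites $0$ and $-1$ by the entry $b$, and call the resulting operator $T$. By the Schur complement formula, the block of $(T-z)^{-1}$ on these two sites is $\mathcal R=b^{-1}\left(\begin{smallmatrix}1/s&1\\1&1/s\end{smallmatrix}\right)^{-1}$. Therefore

$$G:=2b\mathcal R-\begin{pmatrix}0&1\\1&0\end{pmatrix}=\begin{pmatrix}\sinh\Lambda&-\cosh\Lambda\\-\cosh\Lambda&\sinh\Lambda\end{pmatrix}.$$

This matrix is analytic off $[-1,1]$, and the two sites form a cyclic pair, so $\|T\|\le1$. On $J'$ we have $G=iM$, where

$$M=\begin{pmatrix}\cosh\ell&-\sinh\ell\\-\sinh\ell&\cosh\ell\end{pmatrix},\qquad\sqrt{-\det M'}=|\ell'|.\tag{23}$$

Restrict $T$ to the sites $\ge-n$, and let $\mu_n$ be the spectral measure of the restriction at the site $-n$. It is supported in $[-1,1]$. Use $\mu_n$ in place of $w\,dx$ in Eqs. (8) and (9). The site $0$ corresponds to the degree $n$, so $-q_n/q_{n-1}=s$ for every $n$. The restrictions converge strongly to $T$, so $G_n\to G$ locally uniformly in the upper half-plane.

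Write $q_k=\hat P_k+q_0P_k$ with real polynomials $\hat P_k$. Then

$$q_0=-\frac{\hat P_n+s\hat P_{n-1}}{P_n+sP_{n-1}},\qquad b(P_{n-1}\hat P_n-P_n\hat P_{n-1})=1.$$

The denominator does not vanish on $J'$. Taking imaginary parts shows that $\mu_n$ is absolutely continuous there, with the analytic density $\operatorname{Im}s/(\pi b|P_n+sP_{n-1}|^2)$. This says exactly that

$$u_n^TM^{-1}u_n=1\quad\text{on }J'.\tag{24}$$

We next check that the density of levels diverges. The ratio $r_n=P_n/P_{n-1}$ is a rational Herglotz function, and

$$\pi K_n(x,x)=|u_n|^2\,\frac{r_n'}{1+r_n^2}.$$

The Cauchy–Schwarz inequality, applied to the partial fractions of $r_n$, gives

$$r_n'(x)\ge\frac{|r_n(x+i\eta)-r_n(x)|^2}{\eta\operatorname{Im}r_n(x+i\eta)}.$$

By Eq. (9), $r_n\to-1/s$ in the upper half-plane. For $x\in J$ and $0\le\eta\le1$, the values $-1/s(x+i\eta)$ lie in one compact subset of that half-plane. Also, $|u_n|$ is bounded below on $J$ by Eq. (24). Hence $\liminf_n\min_JK_n(x,x)\ge c/\eta$ with $c>0$ independent of $\eta$, and so $\min_JK_n(x,x)\to\infty$.

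Lemma 3 now applies with $M_n=M$ and $\gamma_n=1$. It gives $u_n=Ae(\Phi_n)$ with $A$ independent of $n$, and Eqs. (20), (22) and (23) give the bound (19). Since $G_n\to G$, we have $2u_nu_n^T\to M=AA^T$ weakly on $J$. This means that $e^{2i\Phi_n}\to0$ weakly, so the phases are admissible.

Finally, let $w_n$ be the convolution of $\mu_n$ with a narrow Gaussian. For fixed $n$, as the width tends to zero, all moments converge and the density converges uniformly on $J$. Choose the width so that $K_n$ changes by at most $1/n$ on $J\times J$, and so that the mean number of levels in $|x|>1+1/n$ is at most $1/n$. The potentials $V_n=-\frac12\ln w_n$ are real-analytic and grow quadratically. The sequence is confined and satisfies Eq. (19) with the same phases. ∎

In summary, for unitary ensembles whose levels are confined in the sense of Eq. (4), the sine-kernel formula with admissible phases has a remainder that no potential can remove on a fixed window. The smallest attainable value of $|J|\liminf\Delta_n$ is $\exp[-\pi^2/(2D)+O(\ln(1/D))]$ as $D\to0$. If the local law also holds almost everywhere in the band, the Brézin–Zee correlator follows from it, and the Gaussian ensemble has the smallest possible remainder on every window. Our bounds concern the largest remainder over a fixed interval and assert nothing at a single energy. The exact prefactor between Eqs. (18) and (19) remains open.
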